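# The Complexity of Detecting and Preventing Correspondence Attacks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a growing table is published repeatedly, an attacker can compare the releases and rule out candidate records for a victim. Fung, Wang, Fu and Pei measured such *correspondence attacks* exactly for two releases, gave a heuristic for preventing them, and proposed extending both methods to longer sequences. We determine how far each can be taken, assuming P ≠ NP. The setting is an insert-only table of N records, generalized by taxonomy cuts, with a fixed number d of quasi-identifying attributes and a fixed number n of releases.

Exact detection takes polynomial time if (d−1)(n−2) ≤ 1. Otherwise it is NP-hard to distinguish anonymity 1 from anonymity N^{1−ε}, for every ε > 0.

A next release of minimum discernibility cost that leaves everyone in the table with anonymity at least k can be found by a minimum cut if d = 1, or if d = 2 and n ≤ 2. Otherwise, for every fixed k ≥ 2, this cost is NP-hard to approximate within N^{1−ε}.

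## 1. INTRODUCTION

In the continuous publishing model of Fung et al. [8], a data holder collects batches D₁, D₂, … of records. A record has a quasi-identifier (QID) and a sensitive value, and its *timestamp* is the index of its batch. Release Rᵢ contains all records of D₁, …, Dᵢ, with generalized QIDs and no timestamps. The attacker knows the QID and timestamp of a target. He *cracks* records that cannot be hers, and her anonymity is the number of candidates left.

For two releases, [8] computes this number exactly. For more releases, [8, Section 7.1] argues that it suffices to consider *micro attacks* between two releases, together with two kinds of compositions of them.

### 1.1 An Attack on Three Releases

EXAMPLE 1.1. Batch D₁ has five records [North, Teacher, Flu], five records [South, Nurse, Flu], and Carol's record [North, Nurse, HIV]. Batch D₂ is empty. Batch D₃ has five records [North, Nurse, Flu]. The releases in Table 1 are 5-anonymous.

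**Table 1: Three releases**

| Release | Area | Job | Flu | HIV |
|---|---|---|---|---|
| R₁ | North | ANY | 5 | 1 |
| | South | ANY | 5 | 0 |
| R₂ | ANY | Teacher | 5 | 0 |
| | ANY | Nurse | 5 | 1 |
| R₃ | North | Teacher | 5 | 0 |
| | South | Nurse | 5 | 0 |
| | North | Nurse | 5 | 1 |

Carol's class has the same contents in every release, so the micro attacks leave her six candidates. However, R₃ shows that the five southerners of R₁ are nurses. They account for all nurses with flu in R₂. Hence no northern nurse in the first batch has flu, and Carol has HIV. ∎

We show that no efficient test can close this gap in general, even approximately, unless P = NP.

### 1.2 Contributions

We answer three questions. Table 2 summarizes the first two answers.

- *When can the remaining anonymity be computed?* One attribute is easy, and two attributes with three releases lead to a flow problem. With two attributes and four releases, it is already NP-hard to distinguish a uniquely identified person from anonymity N^{1−ε} for everyone (Section 4).
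- *When can a good safe release be found?* We require anonymity k for the people in the table and minimize discernibility cost. With one attribute, or two attributes and at most two releases, a minimum cut gives the optimum. In all other cases, for fixed k ≥ 2, a factor N^{1−ε} is NP-hard to achieve. Suppressing the entire QID achieves N/k (Section 5).
- *Why are two attributes hard?* The cause is insertion. Without new records, detection for two attributes is polynomial for any number of releases (Section 6).

**Table 2: Detection / anonymization.** "P" means exactly solvable in polynomial time. "Hard" means NP-hard within a factor N^{1−ε}.

| | n ≤ 2 | n = 3 | n ≥ 4 |
|---|---|---|---|
| d = 1 | P / P | P / P | P / P |
| d = 2 | P / P | P / hard | hard / hard |
| d ≥ 3 | P / hard | hard / hard | hard / hard |

## 2. RELATED WORK

The model and the detection results for two releases are due to [8], which also asserts that optimal anonymization is NP-hard when the number of attributes is unbounded. Rafiei and van der Aalst [12] adapt the attacks to event logs. Shmueli et al. [13] study many releases with added records under local recoding, using matchings between the releases to describe the possible tables.

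Detection is related to bounding a cell of a contingency table. Given the two-way margins of a three-way table, this is NP-hard [9, 5], and De Loera and Onn [6] encode arbitrary bounded integer programs in such tables. Hardness of an exact cell bound for three attributes and three releases is therefore known. Our reduction follows their idea of encoding a linear system. For that case we add the N^{1−ε} gap for the anonymity of the whole table. Acyclic families of margins are tractable [7, 3], but those results do not cover taxonomies or insertions, which decide the two-attribute case.

Alpers and Gritzmann [2] prove hardness of reconstructing binary matrices from row sums, column sums, and block and pattern constraints. They store a third coordinate on the diagonals of blocks. Our two-attribute detection instances use the same device.

Anonymization by cell suppression is NP-hard [10], even with three attributes [4], but has an O(k)-approximation [1]. We know of no earlier classification for taxonomy cuts with discernibility cost. Expressing a quadratic Boolean objective as a minimum cut is a classical technique [11].

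## 3. PROBLEM STATEMENTS

Each of the d QID attributes has a taxonomy tree. A node stands for the set of leaves below it, and a *point* is a tuple of leaves. A *cut* has exactly one node on each root-to-leaf path. The proper ancestors of its nodes are called *expanded*.

A *scheme* is a choice of one cut per attribute. It partitions the points into *boxes*, the products of cut nodes. Each release has a public scheme and replaces every point by its box. We write qᵢ(p) for the box of Rᵢ containing p, and rᵢ(q,s) for the number of records of Rᵢ with box q and sensitive value s. The records in one box form a *class*. Let N = |Rₙ|. Inputs list all taxonomies and records explicitly.

### 3.1 Anonymity

A *history* is a family of nonnegative integers x(t,p,s) such that

$$\sum_{t\le i}\ \sum_{p\in q}x(t,p,s)=r_i(q,s)\qquad\text{for all } i,\ \text{all boxes } q \text{ of } R_i,\ \text{and all } s. \tag{1}$$

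It describes possible data with x(t,p,s) records of timestamp t, QID p and value s. Histories are the generators of [8], up to permuting identical records. A family of counts rᵢ is *consistent* if it has a history.

DEFINITION 3.1 (ANONYMITY). For a target with timestamp t and QID p, let μₛ(t,p) be the maximum of x(t,p,s) over all histories. Her *anonymity* is a(t,p) = Σₛ μₛ(t,p). Let A be the minimum anonymity of a person in the data. ∎

For j ≥ t, the number rⱼ(qⱼ(p),s) − μₛ(t,p) is the crack size of [8], with all releases available to the attacker. The following properties are immediate from (1).

- **(P1)** The constraints for different sensitive values are independent.
- **(P2)** a(t,p) is at least the number of actual records at (t,p). It is at most the size of the target's class in any Rⱼ with j ≥ t.
- **(P3)** Specializing a scheme can only remove histories, so it never increases a(t,p).
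- **(P4)** If i < j and Rᵢ, Rⱼ have equally many records of value s, then no history has such a record with timestamp in (i,j].

**Remarks.** Call (t,p) *matching* if its classes in Rₜ, …, Rₙ are nonempty. The BCF-anonymity of [8] minimizes over all matching targets, whether or not such people exist. Our detection results hold under both conventions.

For anonymization we protect the people in the data, because the other convention is not monotone. For example, let each of two batches have k records [North, Teacher, Flu] and k records [South, Nurse, HIV], and let R₁ show only areas. If R₂ shows only jobs, a nonexistent northern nurse with timestamp 1 is matching and has anonymity 0. If R₂ shows both attributes, this violation disappears.

### 3.2 Two Problems

DEFINITION 3.2 (DETECTION). Given the releases and a target, compute her anonymity. ∎

Applying this to every person gives A. Our lower bound for A holds even if the algorithm also sees the raw data.

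DEFINITION 3.3 (ANONYMIZATION). Given D₁, …, Dₙ, R₁, …, Rₙ₋₁ and k, call a scheme for Rₙ *safe* if it gives A ≥ k. Find a safe scheme of minimum *discernibility cost*, the sum of the squared class sizes of Rₙ, or report that none exists. ∎

If any scheme is safe, then so is the most general scheme, by (P3). Its cost is N². Every safe scheme costs at least kN, by (P2). Thus the approximation ratio N/k is trivial.

## 4. DETECTION

We first reduce detection to consistency.

LEMMA 4.1 (REMOVAL). For an integer λ ≥ 0, we have μₛ(t,p) ≥ λ if and only if the counts remain nonnegative and consistent after subtracting λ from rᵢ(qᵢ(p),s) for every i ≥ t.

PROOF. Subtract λ from x(t,p,s) in one direction, and add it in the other. □

Since λ ≤ N, a polynomial consistency test gives polynomial detection. By (P1), the test may treat one sensitive value at a time. In Sections 4.1 and 4.2, we count only records of a fixed value s.

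### 4.1 One Attribute

For a node v, let T(v) be the set of i such that the cut of Rᵢ contains no proper ancestor of v. For i ∈ T(v), let cᵥ(i) count the records of Rᵢ at or below v. Put cᵥ(0) = 0.

LEMMA 4.2. For d = 1, nonnegative counts are consistent if and only if every cᵥ is nondecreasing on T(v).

PROOF. In a history, cᵥ(i) counts the records below v with timestamp at most i. This proves necessity.

For sufficiency, create c_root(i) − c_root(i−1) records of timestamp i at the root. We pass them down the tree while keeping this invariant: for each i ∈ T(v), exactly cᵥ(i) of the records reaching v have timestamp at most i.

All children w of v have the same set T(w) = T′, obtained from T(v) by deleting the releases whose cut contains v. On T′ we have cᵥ = Σ_w c_w. Let i < j be consecutive in {0} ∪ T′. Then v holds exactly Σ_w (c_w(j) − c_w(i)) records with timestamps in (i,j]. Give c_w(j) − c_w(i) ≥ 0 of them to w. Distribute any later records arbitrarily.

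The invariant now holds at the children. At the cut nodes it is equation (1). □

### 4.2 Few Releases

The *region* of a point is obtained by taking, in each attribute, the highest of the n cut nodes containing its leaf. Regions partition the points, and each region is a union of boxes of every release. So consistency can be tested in each region separately.

For n = 2, any two boxes of different releases in a region meet, because in each attribute one of them spans the region. Consistency therefore says only that R₂ has at least as many records as R₁ in each region. Lemma 4.1 gives

$$\mu_s(1,p)=\min\{r_1(q_1(p),s),\ r_2(q_2(p),s)\},\qquad \mu_s(2,p)=\min\{r_2(q_2(p),s),\ \delta_s(p)\}, \tag{2}$$

where δₛ(p) is the excess of R₂ over R₁ in the region of p. This restates Theorems 4.2–4.4 of [8].

LEMMA 4.3. For d = 2 and n = 3, consistency can be tested in polynomial time.

PROOF. Restrict all releases to a region u × v. We claim that they can be named X, Y, Z so that:

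(∗) Every box of X meets every box of Y. If a box of Z meets both of them, the three boxes share a point.

Some release has u in its first cut, and some release has v in its second cut. If one release has both, call it X. Its only box is the region, so (∗) holds. Otherwise call these two releases X and Y. Their boxes have the forms u × b and b′ × v. If c × c′ meets both, the common intersection is (c ∩ b′) × (c′ ∩ b), which is nonempty. This proves (∗).

A history exists exactly when there are injections f: R₁ → R₂ and g: R₂ → R₃ between records such that

- the boxes of r, f(r) and g(f(r)) share a point for each r ∈ R₁, and
- the boxes of r and g(r) meet for each r ∈ R₂.

Call an injection *admissible* if the box of each record meets the box of its image. Write h = g∘f. By (∗), there are three cases.

*Case 1: Z = R₂.* We need admissible f and g. These are two bipartite matching problems.

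*Case 2: Z = R₁.* We need admissible f and h, and |R₂| ≤ |R₃|. Any injective extension of h∘f⁻¹ then serves as g.

*Case 3: Z = R₃.* We need admissible h and g with the image of h inside the image of g. Build a network whose vertices are the records, each of capacity one. Join records whose boxes meet by arcs from R₁ to R₃ and from R₃ to R₂. Join a source to all records of R₁ and R₃, and join all records of R₂ to a sink. The required injections are the integral flows that pass one unit through every record of R₁ and R₂. This is a flow problem with lower bounds. □

For n = 1, anonymity is just the class size. We have proved:

THEOREM 4.1. For fixed d and n with (d−1)(n−2) ≤ 1, detection takes polynomial time. ∎

### 4.3 All Other Cases

THEOREM 4.2. Fix d and n with (d−1)(n−2) ≥ 2. Given a 3-CNF formula φ with m clauses and an integer K ≥ 2, one can construct, in time polynomial in m and K, data and releases with a distinguished person P such that:

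1. N = O(K(m + log K)), there are two sensitive values, and every release is K-anonymous;
2. every matching target other than P has anonymity at least K;
3. P has anonymity K + 1 if φ is satisfiable, and 1 otherwise.

PROOF. It suffices to treat d = 3, n ≥ 3 and d = 2, n ≥ 4. Further attributes can be given a single value. We may assume that no clause repeats a variable.

*Step 1: Inequalities.* Let F₀ = F₁ = 1 and Fⱼ = Fⱼ₋₁ + Fⱼ₋₂. Let J be the first index with F_J ≥ K, so 2 ≤ J = O(log K). Take the variables of φ, with range {0,1}, and new variables z₀, …, z_J, with range {0, …, K}. For each variable h, let U_h be its upper bound and put $\bar h=U_h-h$. Impose

$$z_0+\sum_{\ell\in C}\bar\ell\le |C|\quad\text{for every clause } C,$$

$$z_1+\bar z_0\le K,\qquad z_j+\bar z_{j-1}+\bar z_{j-2}\le 2K\quad(2\le j\le J).$$

These say that z₀ is at most the number of true literals in each clause, that z₁ ≤ z₀, and that zⱼ ≤ zⱼ₋₁ + zⱼ₋₂.

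Setting all variables to zero is a solution. If φ is unsatisfiable, every solution has z₀ = 0, and hence z_J = 0. If φ is satisfiable, a satisfying assignment together with zⱼ = min(Fⱼ,K) is a solution with z_J = K.

*Step 2: A bipartite graph.* For each inequality, create an edge with new left and right endpoints. Its capacity is the right-hand side.

For each variable h, form an oriented cycle Z_h through the edges of the inequalities containing h. Traverse such an edge from left to right if the term is h, and from right to left if it is $\bar h$. Join consecutive edges by a path with new inner vertices. Give the path length two or three, whichever keeps the graph bipartite, and give its edges capacity U_h.

Each Z_h is an induced cycle. Indeed, it contains an endpoint of an inequality edge only if it contains that edge, and every other edge has an endpoint private to one cycle. The cycles have total length O(m + log K), and each vertex lies on at most four of them.

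A *slot* is a triple (h,ρ,γ), where ργ is an edge of Z_h with left endpoint ρ. A *loading* assigns nonnegative integers to the slots so that

- the two slots of h at each vertex of Z_h sum to U_h, and
- the slots on each edge sum to at most its capacity.

The first condition forces all left-to-right slots of Z_h to carry one number, which we regard as the value of h. The other slots carry $\bar h$. The second condition then expresses the inequalities. So loadings correspond exactly to solutions.

*Step 3: Releases.* For d = 3, use taxonomies of height one whose leaves are the variables, the left vertices and the right vertices, respectively. A slot is then a point.

For d = 2, the children of the first root are the left vertices ρ. The children of ρ are the pairs (ρ,h) with ρ on Z_h. Build the second taxonomy from the right vertices in the same way. Identify a slot with the point ((ρ,h),(γ,h)).

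In both cases there is a *left* scheme showing only (ρ,h), a *right* scheme showing only (γ,h), and an *edge* scheme showing only ρ and γ. The *exact* scheme shows every point. Use these sequences of n schemes:

- d = 3: left, …, left, right, edge;
- d = 2: left, …, left, right, edge, exact.

Now add Flu records. At timestamp 1, use the loading of the zero solution. At the timestamp of the edge release, add records at one slot of each edge until that edge reaches its capacity. At the timestamp of the exact release, if there is one, fill every slot to the capacity of its edge.

*Claim.* The possible placements of the Flu records of timestamp 1, over all histories, are exactly the loadings.

Any loading, completed by the same filling rule, gives the same releases. Conversely, take a history. By (P4), the Flu records of timestamp 1 account for all Flu records in the left and right releases. So they number U_h in each box (ρ,h) or (γ,h) whose vertex is on Z_h, and zero in the other boxes. They also occur in the edge release, so they lie over edges and respect capacities. Finally, they lie at slots. For d = 3 this holds because Z_h is induced. For d = 2 it holds because the exact release is empty elsewhere. This proves the claim.

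The last argument also shows that the matching targets of timestamp 1 are exactly the slots.

*Step 4: The other records.* Let p* be the slot of z_J on the edge of the last inequality. It carries the value z_J. Let p′ be the other slot of z_J at the same left vertex. In the actual data, p′ holds K Flu records of timestamp 1.

Two targets have the same *type* if they have the same timestamp t and the same boxes in Rₜ, …, Rₙ. They then have equal anonymity, since records can be moved between them in any history. Distinct slots have distinct types at timestamp 1.

There are O(m + log K) types of matching targets. For d = 2, every matching target lies at a slot. For d = 3 it lies over an edge ργ, and either t = n, when h does not affect the type, or h is one of at most four variables whose cycles contain γ.

For each such type, except those of (1,p*) and (1,p′), add K HIV records at one representative. Add a single HIV record, that of P, at (1,p*). No empty box becomes nonempty, so the matching targets are unchanged. Statement 2 follows from (P2).

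The only slots in P's box of R₁ are p* and p′. So she is the only HIV record of that class, and μ_HIV(1,p*) = 1. By (P1) and the claim, μ_Flu(1,p*) is the maximum of z_J over all solutions. This gives statement 3.

All capacities are at most 2K, which gives the bound on N. Every class of P contains at least K Flu records. Every other class contains a person of anonymity at least K, and so has at least K records by (P2). This gives statement 1. □

COROLLARY 4.1. For fixed d and n with (d−1)(n−2) ≥ 2 and every 0 < ε < 1, it is NP-hard to distinguish A = 1 from A ≥ N^{1−ε}. The same holds for the minimum over matching targets.

PROOF. Choose an integer c with (c+1)(1−ε) < c and put K = m^c. Then N = O(m^{c+1}), so K ≥ N^{1−ε} for large m. □

**Remarks.** These instances also limit the test of [8, Section 7.1] unconditionally. Its backward attacks and compositions do not apply to P, who has timestamp 1. Its other attacks leave her K Flu records and her own record. For a fixed unsatisfiable formula and growing K, the test thus credits a uniquely identified person with Ω(N/log N) candidates.

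## 5. ANONYMIZATION

### 5.1 An Exact Algorithm

Fix the data and R₁, …, Rₙ₋₁. In the easy cases, safety can be checked one box at a time.

LEMMA 5.1 (LOCALITY). If d = 1 or n ≤ 2, then a(t,p) depends on the scheme of Rₙ only through the nodes of qₙ(p).

PROOF. This is clear for n = 1. For n = 2 it follows from (2), because q₁(p) and q₂(p) determine the region of p.

For d = 1, apply Lemmas 4.1 and 4.2. Nonnegativity after a removal concerns only the boxes qᵢ(p). The removal changes cᵥ only for nodes v on the path from the root to p. For such v, we have n ∈ T(v) exactly when v is qₙ(p) or an ancestor of it. Each cᵥ(i) before the removal is a count in the fixed data. □

THEOREM 5.1. If d = 1, or if d = 2 and n ≤ 2, anonymization can be solved optimally in polynomial time.

PROOF. If d = 1, add a second attribute with a one-node taxonomy.

Call a pair of nodes (u,v) *bad* if some person in u × v has anonymity below k when u × v is a box of Rₙ. By Lemma 5.1 this is well defined. By Theorem 4.1 we can list the bad pairs in polynomial time.

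Give each root an artificial parent that is always expanded. Then a scheme is unsafe if and only if it expands both parents of some bad pair. In one direction, the box of a person with anonymity below k is such a pair. In the other, a scheme that expands both parents specializes a scheme having u × v as a box, and (P3) applies.

Build a network on the internal nodes of both taxonomies, a source σ and a sink τ. Let S be a vertex set containing σ but not τ. We read S as follows:

- a node of the first taxonomy is expanded when it is *in* S;
- a node of the second taxonomy is expanded when it is *outside* S.

Accordingly, the artificial parent of the first root is σ, and that of the second root is τ. Add arcs of infinite capacity

- from u to parent(u), for each internal node u of the first taxonomy;
- from parent(v) to v, for each internal node v of the second taxonomy;
- from parent(u) to parent(v), for each bad pair (u,v).

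No arc of the first two kinds leaves S exactly when the expanded nodes are closed under taking parents, that is, when S describes a scheme. No arc of the third kind leaves S exactly when this scheme is safe.

The discernibility cost counts ordered pairs of records, not necessarily distinct, that share a class. For each ordered pair, let u and v be the lowest common ancestors of their values in the two attributes. They share a class exactly when neither u nor v is expanded. Add an arc of capacity one from v to u. Since leaves are never expanded, replace u by τ if it is a leaf, and v by σ if it is a leaf. This arc leaves S exactly when the pair shares a class.

Thus the finite network cuts are the safe schemes, and their capacities are the costs. A minimum cut solves the problem. □

### 5.2 All Other Cases

THEOREM 5.2. Fix k ≥ 2 and 0 < ε < 1. Fix d and n with d ≥ 3, or with d = 2 and n ≥ 3. It is NP-hard to find a safe scheme whose cost is within N^{1−ε} of the optimum. This holds even for taxonomies of height at most two and instances in which the most general scheme is safe.

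PROOF. We reduce from satisfiability of a formula with m clauses. Each taxonomy used in the reduction has a root whose children include a spare leaf ⊥ and some internal nodes called *switches*. Gadgets create all other leaves, and no two gadgets share a leaf other than ⊥.

A *bunch* consists of k identical Flu records with a common timestamp. By (P2), its members always have anonymity at least k.

*Cost gadgets.* Let W be a nonempty set of internal nodes, at most one per attribute. The cost gadget on W consists of M bunches of timestamp n. Each bunch takes a new leaf child of every node of W, and takes ⊥ in the other attributes.

If some node of W is expanded, each bunch is a class by itself, and we call the gadget *split*. Otherwise all kM records lie in one class.

Each construction below has O(m) cost gadgets and O(m) further records. For each we prove:

(∗∗) The most general scheme is safe. Some safe scheme splits every cost gadget if and only if the formula is satisfiable.

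This suffices. Put M = m^c for an integer c with c − 1 > (c+1)(1−ε). Then N = O(m^{c+1}). A scheme splitting every gadget costs at most kN + O(m²) = O(m^{c+1}). Every other scheme costs at least m^{2c}. For large m, the ratio exceeds N^{1−ε}.

*Case 1: d ≥ 3.* Give all but three attributes a single value. Let D₁, …, Dₙ₋₁ be empty, so that safety is k-anonymity of Rₙ. Start from a formula with three literals per clause. For each literal ℓ and each attribute i ∈ {1,2,3}, create a switch u(ℓ,i).

A *conflict gadget* on two switches in different attributes has new leaves b, b′ under the first and e, e′ under the second. It places bunches at (b,e′) and (b′,e), and a single record at (b,e), all with ⊥ in the third attribute. If both switches are expanded, the single record is alone in its class. Otherwise it shares a class with a bunch.

For every literal ℓ and all i ≠ j, put both a conflict gadget and a cost gadget on {u(ℓ,i), u(¬ℓ,j)}. For every clause ℓ₁ ∨ ℓ₂ ∨ ℓ₃, put a cost gadget on {u(ℓ₁,1), u(ℓ₂,2), u(ℓ₃,3)}.

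The most general scheme is safe. Given a satisfying assignment, expand the roots and the switches of the true literals. This scheme is safe and splits every gadget.

Conversely, a safe scheme that splits every gadget expands exactly one of u(ℓ,i) and u(¬ℓ,j) whenever i ≠ j. Any two switches of ℓ are then in the same state, since both are opposite to the switch of ¬ℓ in the third attribute. So the expanded switches define a truth assignment, and the clause gadgets show that it satisfies the formula. This proves (∗∗).

*Case 2: d = 2 and n ≥ 3.* Start from a formula whose clauses have at most three literals, all positive or all negative. To obtain this form from 3-SAT, replace ¬y by a new variable y′ and add the clauses y ∨ y′ and ¬y ∨ ¬y′.

Call the leaves of the two attributes *rows* and *columns*. Let R₁ show only exact rows, let R₂, …, Rₙ₋₁ show only exact columns, and let D₂, …, Dₙ₋₁ be empty. By (P4), histories use only timestamps 1 and n. The earlier releases then prescribe exactly the row and column counts of each sensitive value at timestamp 1.

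For each variable y, create a row switch u_y and a column switch w_y, with a cost gadget on {u_y, w_y}. Also put a cost gadget on each root alone.

For each positive clause C, create a row e and columns α, β directly below the roots. For each y ∈ C, create rows b_y and b′_y below u_y. Add

- bunches of timestamp 1 at (e,α) and at each (b_y,β);
- bunches of timestamp n at (e,β) and at each (b′_y,α);
- one HIV record P_C of timestamp 1 at (e,β).

Suppose that u_y is not expanded for some y ∈ C. Exchange the columns of the timestamp-1 bunches at (e,α) and (b_y,β). Also exchange the columns of the timestamp-n bunches at (e,β) and (b′_y,α). The row and column counts at timestamp 1 are unchanged. So is Rₙ, which does not distinguish b_y from b′_y. The new history has k Flu records with P_C's timestamp and QID. Hence her anonymity is at least k + 1.

Suppose instead that both roots and all u_y with y ∈ C are expanded. Then Rₙ shows that every record in a row b_y lies in column β. These rows supply all k|C| Flu records of timestamp 1 in that column. None can lie at (e,β). As row e has only one HIV record, P_C has anonymity 1.

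For each negative clause, use the same gadget with rows and columns interchanged and with the switches w_y.

Only the records P_C lie outside bunches, so the most general scheme is safe. Given a satisfying assignment, expand the roots, w_y for each true y, and u_y for each false y. Every cost gadget is split. Every clause gadget has an unexpanded switch, so the scheme is safe.

Conversely, take a safe scheme that splits every cost gadget. Both roots are expanded. Declare y true when u_y is not expanded. Safety gives each positive clause a true variable. It gives each negative clause a variable y with w_y unexpanded. The cost gadget of y then forces u_y to be expanded, so y is false. This proves (∗∗). □

## 6. EXTENSIONS

The model of [8] also covers multi-purpose publishing, where one table is released under several schemes. Here two attributes remain easy.

THEOREM 6.1. If d = 2 and D₂, …, Dₙ are empty, detection takes polynomial time, even when n is part of the input.

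PROOF. By (P4), histories use only timestamp 1, and this remains true after the removal in Lemma 4.1. So it suffices to decide, for one sensitive value, whether some nonnegative integer table has a prescribed sum r(Q) on every box Q of every release.

Regard boxes as sets of points. If Q contains a box of Rⱼ, then Q is a union of boxes of Rⱼ, because taxonomy nodes are nested or disjoint and cuts partition the leaves. Check that the prescribed sums agree in all such cases, including equal boxes. By induction on size, only the constraints on inclusion-minimal boxes remain. Call these boxes *basic*. Every box is a disjoint union of basic boxes.

Order the basic boxes by putting u × v ≺ u′ × v′ when u ⊊ u′ and v ⊋ v′. No basic box contains another, so two distinct basic boxes meet exactly when they are comparable. The boxes of any chain share a point: take it in the smallest first factor and the smallest second factor.

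The basic boxes containing a point p form a chain, and this chain is maximal. To see this, let Q be a basic box that misses p, and let Rᵢ be a release having Q as a box. Then qᵢ(p) contains a basic box through p, and that box is disjoint from Q. Conversely, every maximal chain is the chain of any of its common points.

So the table exists exactly when some multiset of maximal chains covers each basic box Q exactly r(Q) times. Such a multiset is the path decomposition of an integral flow in the Hasse diagram, from its minimal to its maximal elements, with r(Q) units through each vertex Q. Its existence can be tested in polynomial time. □

## 7. CONCLUSION

For every fixed number of attributes and releases, each of the two problems is either exactly solvable in polynomial time or NP-hard within a factor N^{1−ε}. The two boundaries differ. With two attributes and three releases, for example, a proposed release can be audited efficiently, yet a good one is hard to find.

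These are worst-case results for an attacker who draws every valid inference, as in [8]. They leave room for efficient conservative tests that work well on typical data. We have not classified anonymization under the convention that also protects nonexistent matching targets.
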